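# Merging Depth and the Lowest Achievable Price of Security in DC Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of security is the ratio between the costs of security-constrained and ordinary economic dispatch. We ask how low a planner can make its worst-case value by choosing the susceptances and limits of the lines of a given network. We use the DC model with preventive security against non-islanding line outages. The worst case is taken over linear costs in $[1,\kappa]$ and over instances in which each bus can cover its own demand. The answer is governed by the *merging depth* $D$: the number of rounds needed to join all buses by merging areas whose connecting lines cannot all fail together. The price can be brought arbitrarily close to $1$ if and only if $D$ is finite. If $2\le D<\infty$ and the line limits may differ by a factor of at most $R$, the best price exceeds $1$ by $(\kappa-1)R^{-1/(D-1)}$, up to factors polynomial in the network size. Without parallel lines, every design of maximum degree $\Delta$ has price at least $1+(\kappa-1)/(70\Delta)$, and the order $1/\Delta$ is optimal. Under the $N-1$ criterion, a network with three lines in series has best price exactly $(\kappa+1)/2$.

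## I. Introduction

Economic dispatch (ED) finds the cheapest generation that respects the line limits. Preventive security-constrained economic dispatch (SCED) also requires the limits to hold after each outage in a given list, with no redispatch [2]. Hajiesmaili, Cai, and Mallada [1] called the ratio of the two optimal costs the *price of security* and computed its worst case for two buses joined by two lines. If the two generators have costs $1$ and $\kappa$, their formula reads
$$
\mathsf{PoS}=1+(\kappa-1)\left(1-\frac{f^{\mathsf{sc}}}{f^{\mathsf{ed}}}\right),\tag{1}
$$
where $f^{\mathsf{ed}}$ and $f^{\mathsf{sc}}$ are the largest transfers allowed by ED and SCED.

They noted that the price tends to $1$ as $f^{\mathsf{sc}}/f^{\mathsf{ed}}\to1$. A planner can arrange this. Give the two lines the same limit, and give one of them a very small susceptance. That line is nearly idle until the other fails, and then takes over its flow. On two buses, the price of security can therefore be designed away. This raises a question that, to our knowledge, has not been studied: *on which networks is this possible, and what price remains on the others?*

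The closest earlier work gives methods for reducing the effect of outages. Chatzivasileiadis and Andersson [3] aim to remove the cost of security with flow controllers and bound the number needed for full controllability. Our networks are passive. Kaiser and Witthaut [4] and Guo et al. [5] use spanning-tree formulas to find structures and line weights that limit the spread of a failure. We use the same classical tool in our construction, but those papers do not bound dispatch cost. Zhang and Yağan [6] optimize line capacities in a model where a failed line's load is shared equally by all other lines, so topology plays no role. None of these works gives a lower bound that holds for every choice of susceptances and limits.

In this paper, we prove such bounds, with constructions that show how tight they are. Throughout, each bus can cover its own demand, and the worst case includes the choice of linear costs in $[1,\kappa]$.

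First, security can be made asymptotically free exactly when a simple merging process joins all the buses. The number of rounds $D$ also determines what the design requires. For $2\le D<\infty$, reaching price $1+\varepsilon(\kappa-1)$ takes a ratio of order $\varepsilon^{-(D-1)}$ between the largest and smallest line limits. This holds for $N-1$, for $N-k$, and for lists of correlated line outages, provided that no listed outage splits the network. Second, without parallel lines the excess price is at least of order $(\kappa-1)/\Delta$, regardless of network size, and complete graphs attain this order. Third, under $N-1$ we find the exact optimum for all networks with three lines in series, including the PJM 5-bus system.

Showing that an outage overloads a line does not suffice for these lower bounds. The operator may remove the overload by curtailing only a negligible part of the dispatch. Our proofs construct dispatches that are small compared with the overloads they cause.

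## II. System Model

### A. Power System

The network is a connected multigraph $G=(V,E)$ without loops, with $n\ge2$ buses and $m$ arbitrarily oriented lines. A *design* gives each line $e$ a susceptance $B_e>0$ and a limit $\bar f_e>0$. Its *spread* is $\max_e\bar f_e/\min_e\bar f_e$.

An *injection* is a vector $x\in\mathbf R^V$ with zero sum. Its size is the power it transfers, $\|x\|:=\sum_v[x_v]^+$. We write $f_e(x)$ for the resulting DC flow on $e$, and $f^F_e(x)$ for the flow after the lines in $F$ are removed.

Let $a_e$ be the unit transfer from the tail of $e$ to its head. The *share* of $e$ is $\ell_e:=f_e(a_e)$, the part of this transfer that $e$ itself carries. Likewise, $\ell_e^F:=f_e^F(a_e)$.

### B. Economic Dispatch

An *instance* $\omega$ consists of demands $d\ge0$ with $d\neq0$, generation capacities $\bar q\ge d$, and costs $\alpha\in[1,\kappa]^V$, where $\kappa>1$ is fixed. Let
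$$
P:=\{x:\ |f_e(x)|\le\bar f_e\ \text{ for all } e\}.
$$
ED minimizes $\alpha^{\mathsf T}q$ subject to $0\le q\le\bar q$ and $q-d\in P$. Its value is $c^\star_{\mathsf{ed}}(\omega)$.

### C. Security-Constrained Economic Dispatch

A *contingency list* $\mathcal F$ is a family of sets of lines. We assume that it is closed under taking subsets, that it contains every single line, and that $G-F$ is connected for all $F\in\mathcal F$. The $N-k$ list consists of all sets of at most $k$ lines. The secure injections form the set
$$
S:=\{x:\ |f^F_e(x)|\le\bar f_e\ \text{ for all } F\in\mathcal F,\ e\notin F\}\subseteq P.
$$
SCED is ED with $S$ in place of $P$. Its value is $c^\star_{\mathsf{sc}}(\omega)$.

### D. Price of Security

**Definition 1.** The worst-case price of security of a design is $\mathsf{PoS}:=\sup_\omega c^\star_{\mathsf{sc}}(\omega)/c^\star_{\mathsf{ed}}(\omega)$. For $R\geq1$, the *lowest achievable price* $\mathsf{PoS}^\star(R)$ is the infimum of $\mathsf{PoS}$ over all designs of spread at most $R$.

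This differs from [1] in two ways. The supremum includes the costs, because the planner does not know where cheap generation will be located over the life of the lines. We also require $\bar q\ge d$, which makes SCED feasible; the experiments in [1] add a generator for the same purpose. Our lower bounds remain true if all feasible instances are admitted. We claim the upper bounds only under $\bar q\ge d$.

## III. Analysis of General Topologies

The proofs are collected in the Appendix.

### A. From Costs to Curtailment

An injection $y$ is a *curtailment* of $x$ if each $y_v$ lies between $0$ and $x_v$. The *loss* $\varphi$ of a design is the least number such that every $x\in P$ has a curtailment $y\in S$ with $\|x-y\|\le\varphi\|x\|$.

If $\beta P\subseteq S$ with $0<\beta\le1$, then $\varphi\le1-\beta$. In particular, $\varphi<1$. The following routine reformulation takes the place of (1).

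**Lemma 1.** *Every design satisfies $\mathsf{PoS}=1+(\kappa-1)\varphi$.*

For each line $e$, let $x^e:=(\bar f_e/\ell_e)a_e$ be the transfer across $e$ that brings $e$ to its limit. In a design with small loss, this transfer is feasible unless the share of $e$ is also small.

**Lemma 2.** *Suppose that $\ell_e>\varphi$. Then:*

1. *$|f_h(x^e)|\le\frac{1-\ell_e}{1-\varphi}\bar f_h$ for all $h\ne e$, and so $x^e\in P$.*
2. *$(1-\varphi)x^e\in S$, and so $\ell_e^F\le\ell_e/(1-\varphi)$ for all $F\in\mathcal F$ with $e\notin F$.*

### B. Impact of Corridors

Consider a partition of the buses into *areas*. A *tie line* joins two different areas. The *corridor* between two areas is the set of all lines joining them, and it is *robust* if it does not belong to $\mathcal F$. Under $N-k$, a corridor is robust when it has more than $k$ lines.

**Definition 2.** Let $\mathcal A_0$ be the partition into single buses. In round $t$, obtain $\mathcal A_t$ from $\mathcal A_{t-1}$ by merging along all robust corridors simultaneously. The *merging depth* $D$ is the first $t$ with $\mathcal A_t=\{V\}$. If the process stalls with two or more areas, then $D=\infty$.

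Under $N-1$, this is repeated contraction of parallel edges, an operation familiar from reduction methods in graph theory [7]. The next lemma explains its role in dispatch.

**Lemma 3.** *Consider a partition into two or more areas, each having at most $\Delta$ tie lines. Call a line heavy if its share is at least $1/(2\Delta)$.*

1. *There is a heavy tie line.*
2. *Suppose that $\varphi<1/(49\Delta^2)$. If a heavy tie line $e$ lies in a corridor that is not robust, then some heavy tie line $h$ satisfies*
$$
\bar f_e\le49\Delta^2\varphi\,\bar f_h.
$$

Thus a heavy line that cannot be backed up within its own corridor must rely on a much larger heavy line. Each further round of merging forces one more such step, which leads to our main result.

**Theorem 1.** *Let $G$ and $\mathcal F$ have merging depth $D$.*

1. *If $D=1$, then $\mathsf{PoS}^\star(1)=1$.*
2. *If $2\le D<\infty$, then for every $R\ge1$,*
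$$
\frac{1}{49m^2}\,R^{-1/(D-1)}\ \le\ \frac{\mathsf{PoS}^\star(R)-1}{\kappa-1}\ \le\ n\,R^{-1/(D-1)}.
$$
3. *If $D=\infty$, then every design satisfies*
$$
\mathsf{PoS}\ge1+\frac{\kappa-1}{49\Delta^2},
$$
*where $\Delta$ is the largest number of tie lines at an area of the final partition.*

*In particular, the infimum of $\mathsf{PoS}$ over all designs is $1$ if and only if $D<\infty$.*

The designs behind the upper bounds use widely separated susceptances and leave backup lines nearly idle. They show that the lower bounds have the right form, and we do not propose them as engineering practice.

### C. Impact of Degree

Without parallel lines, no merge takes place. Theorem 1 then gives an excess price of order at least $1/\Delta^2$, where $\Delta$ is the maximum degree. Saturating several lines at one bus gives the correct order.

**Theorem 2.** *If $G$ has no parallel lines and has maximum degree $\Delta$, then every design satisfies*
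$$
\mathsf{PoS}\ge1+\frac{\kappa-1}{70\Delta}.
$$
*For each $\Delta\ge2$, the complete graph on $\Delta+1$ buses with identical lines has $\mathsf{PoS}\le1+(\kappa-1)/\Delta$ under $N-1$.*

### D. Impact of Lines in Series

We say that $G$ has *three lines in series* if its buses can be partitioned into three areas with exactly one line between each pair. For $n\ge3$, this holds whenever two adjacent buses both have degree two.

**Theorem 3.** *If $G$ has three lines in series, then under $N-1$ every design satisfies $\mathsf{PoS}\ge(\kappa+1)/2$. Equality holds whenever all limits are equal, whatever the susceptances.*

On these networks, no choice of line parameters improves on identical limits.

## IV. Examples

### A. A Strip of Triangles

Let $n\ge3$. Join buses $1$ and $2$ by two lines, and join each bus $j\ge3$ to buses $j-1$ and $j-2$. Under $N-1$, each round absorbs one more bus, so $D=n-1$. For fixed $n$, reaching price $1+\varepsilon(\kappa-1)$ requires a spread of order $\varepsilon^{-(n-2)}$, and this order suffices.

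If the two parallel lines can also fail together, then $D=\infty$ and the price stays bounded away from $1$. If one of them is deleted, Theorem 2 gives $\mathsf{PoS}\ge1+(\kappa-1)/280$ for every $n$ and every design.

### B. The PJM 5-Bus Topology

This test system [8], used in the experiments of [1], has two adjacent buses of degree two. By Theorem 3, its lowest achievable price under $N-1$ is exactly $(\kappa+1)/2$.

## V. Conclusions and Future Directions

Under the assumptions of Section II, the merging depth decides whether the price of security can be designed away. When it can, the depth also gives the exact exponent relating that price to the spread of the line limits.

Several questions remain. We have not optimized the constants, and we do not know whether $70\Delta$ can be replaced by $\Delta$ in Theorem 2. That would make complete graphs exactly optimal. It would also be useful to bound the spread of the susceptances, and to find the analogous classification when some buses cannot cover their own demand.

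## Appendix

### A. Standard Electrical Facts

We use the following facts [2], [9], for any $F\in\mathcal F$. We abbreviate the superscript $\{e\}$ to $e$.

**(E1)** *Maximum principle and reciprocity.* Under a transfer from one bus to another bus $u$, no line carries flow out of $u$. For $h\notin F$, we have $0<\ell_h^F\le1$ and $|f_h^F(x)|\le\ell_h^F\|x\|$.

**(E2)** *Rayleigh's and Foster's theorems.* Removing lines does not decrease the share of a remaining line, and the shares in $G-F$ sum to $n-1$. Hence, for any set $X$ of lines disjoint from $F$,
$$
\sum_{h\in X}\ell_h^F\le\sum_{h\in X}\ell_h+\sum_{g\in F}\ell_g.
$$

**(E3)** *Outage formula.* If $F=F_0\cup\{e\}$ with $e\notin F_0$, then for $h\notin F$,
$$
f_h^F(x)=f_h^{F_0}(x)+f_e^{F_0}(x)\,f_h^F(a_e).
$$

**(E4)** *Kirchhoff's theorem.* The flow $f^F(x)$ is a weighted average of the flows that route $x$ on the spanning trees $T$ of $G-F$. The weights are proportional to $\prod_{e\in T}B_e$.

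### B. Proof of Lemma 1

Given an instance, let $x=q-d$ be optimal for ED. Choose a curtailment $y\in S$ with $\|x-y\|\le\varphi\|x\|$. Each entry of $d+y$ lies between $d_v$ and $q_v$, so $d+y$ is feasible for SCED. Since $y-x$ has zero sum, the extra cost is at most $(\kappa-1)\|x-y\|$. Also $\|x\|\le\sum_vd_v\le c^\star_{\mathsf{ed}}$. Therefore $\mathsf{PoS}\le1+(\kappa-1)\varphi$.

Conversely, take a nonzero $x\in P$. Set $d_v=[-x_v]^+$ and $\bar q_v=|x_v|$. Set $\alpha_v=1$ where $x_v>0$, and $\alpha_v=\kappa$ elsewhere. The injections allowed by the generation bounds are exactly the curtailments $y$ of $x$, and the cost of $y$ is $\|x\|+(\kappa-1)\|x-y\|$. Hence
$$
\frac{c^\star_{\mathsf{sc}}}{c^\star_{\mathsf{ed}}}=1+(\kappa-1)\min_y\frac{\|x-y\|}{\|x\|},
$$
where $y$ ranges over the secure curtailments of $x$. Taking the supremum over $x$ completes the proof. ∎

### C. Proof of Lemma 2

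Let $T$ be the largest number with $Ta_e\in P$. Every curtailment of $Ta_e$ is a multiple of it. Since $S$ is convex and contains $0$, it follows that $(1-\varphi)Ta_e\in S$.

By (E3), $f_h(a_e)=(1-\ell_e)f_h^e(a_e)$ for $h\ne e$. Therefore
$$
|f_h(Ta_e)|\le\frac{1-\ell_e}{1-\varphi}\,\bar f_h<\bar f_h.
$$
The line that limits $T$ must then be $e$, so $Ta_e=x^e$. This proves part 1 and the first claim of part 2. The second claim is the inequality $f_e^F((1-\varphi)x^e)\le\bar f_e$. ∎

### D. Proof of Lemma 3

A unit transfer out of an area must cross its tie lines. By (E1), their shares sum to at least $1$, so one of them is at least $1/\Delta$. This proves part 1.

For part 2, put $\tau=1/(2\Delta)$ and note that $\varphi<\tau/2$. Call a line *light* if it is not heavy. Let $e$ lie in the corridor $K\in\mathcal F$ between areas $U$ and $W$. Let $F_0$ be the set of light lines in $K$, and let $F=F_0\cup\{e\}$. Both sets belong to $\mathcal F$.

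**Step 1: Finding $h$.** Let $i=f^F(a_e)$. List the tie lines of $U$ and then those of $W$, so that the lines of $K$ appear twice. The list has at most $2\Delta$ entries. The flow $i$ carries one unit between $U$ and $W$, so the sum of $|i_g|$ over the entries $g\notin F$ is at least $2$.

Let $N$ be the number of distinct light lines in the list. Those outside $F$ are not in $K$ and appear only once. By (E1) and (E2), they contribute at most $\ell_e+N\tau\le1+N\tau$ to the sum.

The heavy entries other than $e$ therefore contribute at least
$$
1-N\tau=\tau(2\Delta-N)>0.
$$
There are fewer than $2\Delta-N$ such entries. Hence some heavy tie line $h\notin F$ has $|i_h|\ge\tau$.

**Step 2: An outage that changes the flow on $h$.** By (E2), $f_e^{F_0}(x^e)=\bar f_e\ell_e^{F_0}/\ell_e\ge\bar f_e$. Then (E3) gives
$$
|f_h^F(x^e)-f_h^{F_0}(x^e)|\ge\tau\bar f_e.
$$
At least one of these two flows differs from $f_h(x^e)$ by $\tau\bar f_e/2$ or more. We can thus choose $F'\in\{F_0,F\}$ and $z\in\{x^e,-x^e\}$ such that
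$$
f_h^{F'}(z)-f_h(z)\ge\tau\bar f_e/2.\tag{2}
$$
By Lemma 2, $z\in P$.

**Step 3: A feasible injection that saturates $h$.** Define
$$
\lambda=\frac{\ell_h}{4},\qquad b=1-\lambda\frac{f_h(z)}{\bar f_h},\qquad x=b\,x^h+\lambda z.
$$
Then $1-\lambda\le b\le1+\lambda$ and $f_h(x)=\bar f_h$.

Since $\varphi\le\ell_h/2$, we have
$$
\frac{1-\ell_h}{1-\varphi}\le1-\frac{\ell_h}{2}=1-2\lambda.
$$
By Lemma 2, $x$ loads every line other than $h$ to at most the fraction $(1+\lambda)(1-2\lambda)+\lambda\le1$ of its limit. Thus $x\in P$. With $c=\max\{\bar f_e,\bar f_h\}$, its size satisfies
$$
\|x\|\le(1+2\lambda)\frac c\tau\le\frac{3c}{2\tau}.\tag{3}
$$

**Step 4: The curtailment needed.** By (E2), $f_h^{F'}(x^h)\ge f_h(x^h)$. Together with (2), this gives
$$
f_h^{F'}(x)\ge\bar f_h+\lambda\tau\bar f_e/2.
$$
For any $y\in S$, (E1) now yields $\ell_h^{F'}\|x-y\|\ge\lambda\tau\bar f_e/2$. By Lemma 2, $\ell_h^{F'}\le4\lambda/(1-\varphi)$. Consequently,
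$$
\varphi\|x\|\ge(1-\varphi)\tau\bar f_e/8.
$$
Combining this with (3),
$$
\frac{\bar f_e}{c}\le\frac{12\varphi}{(1-\varphi)\tau^2}=\frac{48\Delta^2\varphi}{1-\varphi}\le49\Delta^2\varphi<1.
$$
Hence $c=\bar f_h$, and the claim follows. ∎

### E. Proof of Theorem 1

By Lemma 1, it suffices to bound $\varphi$.

**Lower bound for $D=\infty$.** No corridor of the final partition is robust. Suppose that $\varphi<1/(49\Delta^2)$, and apply Lemma 3 to a heavy tie line with the largest limit. We obtain a heavy tie line with a strictly larger limit, a contradiction.

**Lower bound for $2\le D<\infty$.** We may assume that $\varphi<1/(49m^2)$. We apply Lemma 3 with $\Delta=m$, so that "heavy" has the same meaning for every partition.

The partition $\mathcal A_{D-1}$ has a heavy tie line $e_{D-1}$. Suppose that $e_t$ is a heavy tie line of $\mathcal A_t$, with $t\ge1$. It is also a tie line of $\mathcal A_{t-1}$. Its corridor in $\mathcal A_{t-1}$ is not robust, since otherwise round $t$ would have merged its ends. Lemma 3 therefore gives a heavy tie line $e_{t-1}$ of $\mathcal A_{t-1}$ with
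$$
\bar f_{e_t}\le49m^2\varphi\,\bar f_{e_{t-1}}.
$$
Multiplying these $D-1$ inequalities gives $1/R\le(49m^2\varphi)^{D-1}$, as required.

**Upper bounds.** Put $\eta=R^{-1/(D-1)}$ if $D\ge2$, and $\eta=1$ if $D=1$. The *round* of a line is the first $t$ for which both its ends lie in one area of $\mathcal A_t$. Give each line of round $t$ the limit $\eta^t$. The spread is at most $R$.

Each area of $\mathcal A_t$ is a union of areas of $\mathcal A_{t-1}$ connected by robust corridors. Choose a spanning tree of such corridors for each area and each $t$. This selects $n-1$ disjoint corridors $K_1,\dots,K_{n-1}$, which we list in order of round. Enumerate the lines by taking those of $K_1$ first, then those of $K_2$, and so on, with all unselected lines last. Give the $j$-th line susceptance $\delta^j$, where $0<\delta<1$.

No $F\in\mathcal F$ contains a robust corridor, because $\mathcal F$ is closed under subsets. Let $T_F$ consist of the first line outside $F$ in each $K_i$. By induction on $t$, its lines of rounds at most $t$ form a spanning tree of each area of $\mathcal A_t$. In particular, $T_F$ is a spanning tree of $G-F$.

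Every other line of $G-F$ closes a cycle with lines of $T_F$ that precede it in the enumeration. So $T_F$ is the unique spanning tree with the least sum of indices. By (E4), as $\delta\to0$, the linear map $f^F$ converges to the map that routes injections on $T_F$. Every $x\in P$ satisfies $\|x\|\le\sum_e\bar f_e$, whatever $\delta$ is. The $o(1)$ terms below are therefore uniform over $x\in P$ and $F\in\mathcal F$.

Let $e_i$ be the first line of $K_i$. Routing $x\in P$ on $T_\emptyset$ gives
$$
x=\sum_ip_i\,a_{e_i},\qquad|p_i|\le\bar f_{e_i}+o(1).
$$
The path in $T_F$ between the ends of $e_j$ uses one line of $K_j$ and otherwise only lines of earlier rounds. Hence, if $K_i$ has round $t$, its line in $T_F$ carries at most
$$
|p_i|+\sum_{j:\ K_j\text{ has round}>t}|p_j|+o(1)\ \le\ \eta^t(1+n\eta)+o(1)
$$
after the outage $F$. Lines outside $T_F$ carry $o(1)$.

It follows that $P\subseteq(1+n\eta+o(1))S$, and so $\varphi\le n\eta+o(1)$. If $D=1$, the sum over later rounds is empty, and $\varphi=o(1)$. ∎

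### F. Proof of Theorem 2

Suppose that $\varphi<1/(70\Delta)$, and put $\gamma=1/(10\Delta)$. In this proof, a line is *heavy* if its share is at least $\gamma$. Heavy lines exist by Lemma 3, part 1, and Lemma 2 applies to all of them. Let $e$ be a heavy line with the largest limit, and write $c=\bar f_e$.

**Step 1: Where the flow of $e$ is rerouted.** Let $i_h=|f_h^e(a_e)|$. There are no parallel lines, so the other lines at the two ends of $e$ form disjoint sets. Their values $i_h$ sum to $2$.

Call one of these lines *useful* if it is heavy and $i_h\ge\gamma$. By (E1) and (E2), the lines that are not useful contribute at most $\ell_e+2\Delta\gamma\le6/5$. Thus, at one end $u$ of $e$, the set $H$ of useful lines satisfies
$$
\sum_{h\in H}i_h\ge2/5.\tag{4}
$$
Orient each $h\in H\cup\{e\}$ towards $u$, and let $w_h$ be its other end. These buses are distinct.

For $h\in H$, let $M_{hw}$ be the flow on $h$ in $G-e$ under a unit transfer from $w$ to $u$, with $M_{hu}=0$. Put $t_h=\ell_h^e$. By (E1),
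$$
M_{hw}\ge0,\qquad\sum_{h\in H}M_{hw}\le1,\qquad M_{hw_h}=t_h\le1,\qquad M_{hw_e}=i_h\le t_h.
$$

**Step 2: Selecting weakly coupled lines.** We claim that some $J\subseteq H$ satisfies
$$
Z:=\sum_{h\in J}\frac{i_h}{t_h}\ge\frac1{10},\qquad\sum_{h\in J}\frac{M_{hw_j}}{t_h}\le2\quad\text{for all } j\in J\cup\{e\}.\tag{5}
$$
We use the alteration method [10]. Sample each $h\in H$ independently with probability $t_h/2$. Keep a sampled line $j$ if the sum of $M_{hw_j}/t_h$ over the other sampled lines $h$ is at most $1$.

That sum has expectation at most $1/2$. By Markov's inequality, $j$ is sampled and kept with probability at least $t_j/4$. By (4), the set $J$ of kept lines has $\mathbf E[Z]\ge1/10$. Fix an outcome with $Z\ge1/10$. The second condition in (5) holds for all $j\in J$.

For $j=e$, that condition reads $Z\le2$. If it fails, delete lines from $J$ one at a time until it holds. Each term of $Z$ is at most $1$, so we still have $Z>1$. This proves (5).

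**Step 3: Saturating the selected lines.** For $h\in J\cup\{e\}$, let $\theta^h$ be the phase angles of $x^h$, normalized by $\theta^h_u=0$. Let $\theta$ be their pointwise maximum, and let $x$ be the injection with angles $\theta$.

For any two buses,
$$
|\theta_w-\theta_{w'}|\le\max_h|\theta_w^h-\theta_{w'}^h|.
$$
Each $x^h$ lies in $P$, so $x\in P$. Also $\theta_u=0$ and $\theta_{w_h}\ge\bar f_h/B_h$. Hence $f_h(x)=\bar f_h$ for every $h\in J\cup\{e\}$.

If $\theta^h$ attains the maximum at a bus $w$, then $x_w\le x^h_w$, because $\theta\ge\theta^h$ at all neighbors of $w$. Thus $x$ is positive only at the buses $w_h$ with $h\in J\cup\{e\}$, and
$$
\|x\|\le\frac c{\ell_e}+\sum_{h\in J}\frac{\bar f_h}{\ell_h}.
$$

We bound the two terms using Lemma 2. For $h\in J$,
$$
(1-\varphi)\frac{\bar f_h}{\ell_h}\le\frac c{t_h}\le10\Delta c\,\frac{i_h}{t_h}.
$$
Next, $(1-\varphi)x^e$ is secure, so $(1-\varphi)(c/\ell_e)\,i_h\le\bar f_h\le c$ for all $h\in H$. Summing over $H$ and using (4) and (5),
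$$
(1-\varphi)\frac c{\ell_e}\le\frac52(\Delta-1)c\le25(\Delta-1)cZ.
$$
Therefore
$$
(1-\varphi)\|x\|\le(35\Delta-25)\,cZ.\tag{6}
$$

**Step 4: The curtailment needed.** By (E3), the outage of $e$ puts the flow $\bar f_h+c\,i_h$ on each $h\in J$. Let $y\in S$ be a curtailment of $x$ such that $z=x-y$ has $\|z\|\le\varphi\|x\|$. Then
$$
c\,i_h\le f_h^e(z)=\sum_wM_{hw}z_w\le\sum_wM_{hw}[z_w]^+.
$$
The vector $z$ is positive only where $x$ is. Dividing by $t_h$, summing over $h\in J$, and applying (5), we obtain $cZ\le2\varphi\|x\|$. With (6), this gives $1-\varphi\le(70\Delta-50)\varphi$, which contradicts $\varphi<1/(70\Delta)$.

**The complete graph.** With identical lines, symmetry shows that $|f_h^e(a_e)|$ is $1/(\Delta-1)$ if $h$ is adjacent to $e$, and $0$ otherwise. By (E3), $(1-1/\Delta)P\subseteq S$. Hence $\varphi\le1/\Delta$. ∎

### G. Proof of Theorem 3

If all limits are equal, (E1) and (E3) give $|f_h^e(x)|\le|f_h(x)|+|f_e(x)|\le2\bar f_h$ for $x\in P$. Thus $\varphi\le1/2$. It remains to show that $\varphi\ge1/2$ for every design.

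**Reduction to a ring.** Each of the three areas has two tie lines. It is connected, because $G$ has no bridge. We consider only injections at the ends of the tie lines.

If the two tie lines of an area meet it at different buses, the area acts as a single line between those buses. Its reactance is the effective reactance within the area, and its limit is the largest transfer that its lines permit. If they meet it at the same bus, the area acts as that bus.

We obtain a ring of three to six *elements*, three of which are the tie lines. Let element $i$ have reactance $r_i$ and limit $c_i$, with the reactances scaled so that $\sum_ir_i=1$. Measure the flows $p_i$ in a common direction around the ring. The injections are the differences of consecutive flows. A vector $p$ is the flow of an injection in $P$ exactly when
$$
\sum_ir_ip_i=0\quad\text{and}\quad|p_i|\le c_i\ \text{ for all } i.\tag{7}
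$$
After a tie line $h$ fails, element $i$ carries $p_i-p_h$.

**A sufficient configuration.** Suppose that $p$ satisfies (7), and that there are a tie line $h$ and an element $g\ne h$ such that
$$
p_g=c_g,\qquad p_h\le-c_g,\qquad p_i=\mu\in[p_h,p_g]\ \text{ for all } i\ne g,h.\tag{8}
$$
The flows are nondecreasing along the ring from $h$ to $g$, and nonincreasing from $g$ back to $h$. The corresponding injection $x$ therefore has $\|x\|=p_g-p_h\ge2c_g$.

The flows $p'$ of any curtailment $y$ are monotone in the same way, so $\|y\|=p'_g-p'_h$. If $y$ is secure against the outage of $h$, then $\|y\|\le c_g$. Hence $\|x-y\|=\|x\|-\|y\|\ge\|x\|/2$, which gives $\varphi\ge1/2$.

**Constructing the configuration.** Let $k$ be an element of largest reactance. Let $j$ have the smallest limit among the other elements, and choose a tie line $h\notin\{j,k\}$. Then $r_j,r_h\le1/2$.

*Case 1: $c_k<c_j$ and $r_kc_k<(1-r_k)c_j$.* Let $p^0$ equal $-c_k$ on $h$ and $c_k$ elsewhere. Let $p^1$ equal $c_k$ on $k$ and $-c_j$ elsewhere. Both vectors respect all limits and satisfy (8) with $g=k$. Moreover,
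$$
\sum_ir_ip_i^0=(1-2r_h)c_k\ge0,\qquad\sum_ir_ip_i^1=r_kc_k-(1-r_k)c_j<0.
$$
A convex combination of the two satisfies both (7) and (8).

*Case 2: $c_k\ge c_j$ or $r_kc_k\ge(1-r_k)c_j$.* Set $p_j=c_j$ and $p_h=-c_j$, and give all other elements the flow
$$
\mu=\frac{r_h-r_j}{1-r_h-r_j}\,c_j.
$$
Then $\sum_ir_ip_i=0$, and $|\mu|\le c_j$ because $r_j,r_h\le1/2$. Thus (8) holds with $g=j$, and every element other than $k$ respects its limit.

If $c_k\ge c_j$, then $k$ respects its limit too. Otherwise,
$$
r_k|\mu|=\Big|\sum_{i\ne k}r_ip_i\Big|\le(1-r_k)c_j\le r_kc_k.
$$
In either case (7) holds, which completes the proof. ∎
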